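# Predicting {0, 1}-Functions with a Determinant

Claude

*Autonomous unpublished manuscript*

A function from a class of VC dimension $d$ can be predicted on the $t$th of a sequence of random points with mistake probability at most $d/t$. We give a short proof of this theorem of Haussler, Littlestone, and Warmuth, in both its deterministic and its randomized form. Subtracting one face of the Boolean cube from the opposite face shows that a certain linear system has only the zero solution. A prediction strategy is then read off from one term of a determinant. We also prove the refinements of the theorem in terms of graph density, and show that the argument extends to any finite set of labels.

## 1. INTRODUCTION

Suppose that points $x_1,\dots,x_t$ are drawn independently from an unknown distribution and labeled by an unknown member of a class $F$ of $\{0,1\}$-valued functions. A prediction strategy sees all the points and the first $t-1$ labels, and must guess the last label. The main result of Haussler, Littlestone, and Warmuth [HLW94, Theorem 2.3] is that some strategy errs with probability at most $\mathrm{VCdim}(F)/t$.

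Their strategy uses the *1-inclusion graph*. Its nodes are the labelings of the $t$ points that $F$ allows, and two labelings are adjacent when they differ in one place. Each edge is a situation in which the learner has two candidates, and directing the edge chooses between them. The task is to direct the edges so that every node has small outdegree.

### Summary of Results

Section 2 proves all of Theorem 2.3 of [HLW94], restated here as Theorem 2.2. It assumes only elementary linear algebra. The new step is Lemma 2.1. From it we obtain the deterministic bound $\mathrm{VCdim}(F)/t$ and a strictly smaller randomized bound (Corollary 2.1), with no density estimate and no theorem on flows or matchings.

The theorem also contains finer bounds in terms of the densest subgraph. These express a property of all graphs, for which we include the classical path-reversal argument. Section 3, which the main result does not need, treats larger label sets.

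### Overview of Methods

We put one unknown on each edge and $d$ linear equations at each node. If the only solution is zero, then some maximal minor is nonzero. A nonzero term of that minor gives each edge its own equation, located at one of its ends. We direct the edge away from that end. A node has only $d$ equations, so its outdegree is at most $d$.

For example, when $d=1$ the equation at a node says that the weights of its edges sum to zero. Weights $+1$ and $-1$ alternating around a cycle would be a solution. In this case Lemma 2.1 says that the graph is a forest.

### Relation to Other Work

The earlier proofs known to us have two stages. The first shows that every set of $m$ nodes spans at most $dm$ edges. This has been done in three ways.

- The induction in [HLW94] forms two smaller classes, shows that one of them has lower VC dimension, and divides the edges among them.
- Haussler [H95] shifts the class until it is closed downward, checking that no shift loses edges or raises the dimension.
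- Pabbaraju [P26] counts the variables in a basis of monomials. This rests on a spanning lemma from [HMMS26], whose binary case appears in [S97].

The second stage turns the edge counts into an orientation, by the max-flow/min-cut theorem [HLW94] or by Hall's theorem [AT92].

Our induction uses only projections, keeps $d$ fixed, and counts nothing. It also proves more than the first stage does, namely that the edges are linearly independent. For this reason the bounds in terms of $d$ need no second stage, and the edge count becomes a by-product.

Several ingredients are borrowed. The graph, its use for prediction, and the averaging over permutations are from [HLW94]. Reading a matching from a determinant is classical (see [E67]), and matrices like ours occur in rigidity theory [W88]. Morrison and Noel [MN18] impose linear relations in general position on the edges at each node of a cube in order to study bootstrap percolation. The polynomial version of their method in [HHQ17] is close to the transpose of our system. Frankl and Pach [FP83] obtain a shattered set from a linear dependence. Lemma 2.3 is due to Hakimi [H65], and we claim no novelty for its proof. To our knowledge, Lemma 2.1 and its use for prediction are new.

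*General Notation.* Let $I$ be a finite set of positive integers. For $v\in\{0,1\}^I$ and $i\in I$, let $v^i$ be $v$ with coordinate $i$ flipped. The pair $\{v,v^i\}$ is an edge of the cube in *direction* $i$. For nonempty $V\subseteq\{0,1\}^I$, the graph $G(V)$ consists of $V$ and all cube edges with both ends in $V$.

The *VC dimension* of a nonempty class of $\{0,1\}$-valued functions is the supremum of the sizes of the finite sets on which the class realizes every labeling. This applies to $V$, viewed as a class of functions on $I$. Passing to a subset of $V$, or deleting a coordinate, does not increase the dimension.

## 2. DEFINITIONS AND PROOF OF THE MAIN RESULT

### The Permutation Mistake Bound

Let $F$ be a nonempty class of $\{0,1\}$-valued functions on a domain $X$. As in [HLW94], $X$ is finite, countable, or $\mathbf R^n$. Fix a linear order on $X$, lexicographic in the last case.

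**DEFINITION.** For a strategy $Q$, a target $f\in F$, and $\bar x\in X^t$, let $\mathbf M^t_{Q,f}(\bar x)$ be the probability that $Q$ mispredicts $f(x_t)$ when given $\bar x$ and $f(x_1),\dots,f(x_{t-1})$. The probability is over the internal randomness of $Q$, if any. Its average over all permutations $\sigma$ of $\{1,\dots,t\}$ is
$$A_{Q,f}(\bar x)=\frac1{t!}\sum_\sigma \mathbf M^t_{Q,f}(x_{\sigma(1)},\dots,x_{\sigma(t)}).$$
With $P$ ranging over distributions on $X$, put
$$\hat{\mathbf M}_{Q,F}(t)=\sup_{f,P}E_{P^t}(\mathbf M^t_{Q,f}),\qquad \hat{\hat{\mathbf M}}_{Q,F}(t)=\sup_{f,\bar x}A_{Q,f}(\bar x).$$

Since $P^t$ is invariant under permutations, $\mathbf M^t_{Q,f}$ and $A_{Q,f}$ have the same expectation. Hence
$$\hat{\mathbf M}_{Q,F}(t)\le\hat{\hat{\mathbf M}}_{Q,F}(t).\tag{1}$$

**DEFINITION.** Let $V_F(\bar x)=\{(f(x_1),\dots,f(x_t)):f\in F\}$. The *1-inclusion graph* of $F$ on $\bar x$ is $G(V_F(\bar x))$.

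Clearly $\mathrm{VCdim}(V_F(\bar x))\le \mathrm{VCdim}(F)$. If the point $x_i$ occurs more than once in $\bar x$, the graph has no edge in direction $i$. Thus it is the same graph as in [HLW94].

On $\mathbf R^n$ we make the customary assumption that the members of $F$ and the sets $\{\bar x:v\in V_F(\bar x)\}$ are measurable. The strategies below are then measurable. This matters only for (1).

### Directing the Edges

Fix an integer $d\ge1$ and let $a_i=(1,i,\dots,i^{d-1})\in\mathbf R^d$. By the Vandermonde determinant, any $d$ or fewer of these vectors are linearly independent.

**DEFINITION.** A *balanced weighting* of $V\subseteq\{0,1\}^I$ gives each edge $e$ of the cube a real weight $w(e)$, equal to zero unless both ends of $e$ lie in $V$, so that at every node $v$
$$\sum_{i\in I}w(\{v,v^i\})\,a_i=0.\tag{2}$$

**LEMMA 2.1.** *If $\mathrm{VCdim}(V)\le d$, then every balanced weighting $w$ of $V$ is zero.*

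*Proof.* We use induction on $|I|$. If $I$ is empty there are no edges.

Take any $j\in I$. Each edge $e$ of the cube on $I-\{j\}$ has two copies $e_0$ and $e_1$, in the faces $v_j=0$ and $v_j=1$. Put $w'(e)=w(e_0)-w(e_1)$. When we subtract the equations (2) at $v$ and $v^j$, their common term in direction $j$ cancels. So $w'$ is a balanced weighting of the projection of $V$ onto $I-\{j\}$, and $w'=0$ by induction.

Since this holds for every $j$, all cube edges in direction $i$ have the same weight $c_i$. If $|I|\le d$, then (2) reads $\sum_i c_ia_i=0$ with independent $a_i$, so every $c_i$ is zero. If $|I|>d$, then $V$ misses some node of the cube. The edges at that node have weight zero, so again every $c_i$ is zero. ∎

**THEOREM 2.1.** *Suppose $\mathrm{VCdim}(V)\le d$, and let $r\in V$. Then $G(V)$ has at most $d(|V|-1)$ edges, and they can be directed so that $r$ has outdegree $0$ and every node has outdegree at most $d$.*

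*Proof.* Regard (2), for $v\in V$, as a linear system in the weights of the $m$ edges of $G(V)$. Every edge joins a node with an even number of ones to a node with an odd number. The left sides of (2) therefore have the same sum over the even nodes as over the odd nodes, so the equation at $r$ follows from the others. Discard it.

There remain $d$ scalar equations at each node of $V-\{r\}$. By Lemma 2.1 they have only the zero solution. Hence $m\le d(|V|-1)$, and some $m$ of these equations have a nonzero determinant.

A nonzero term in the expansion of this determinant assigns to each edge a different equation in which its weight occurs. That equation belongs to one end of the edge. Direct the edge away from that end. ∎

### The Prediction Strategy

For each set $V$ of the form $V_F(\bar x)$, fix in advance a probability distribution on the orientations of $G(V)$. These choices define a strategy $Q$ as follows.

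Given $\bar x$ and the first $t-1$ labels, sort $\bar x$ into a sequence $\bar y$, put $V=V_F(\bar y)$, and draw an orientation of $G(V)$. Let $i$ be the first index with $y_i=x_t$. The sample supplies the label of $y_j$ for every $j\ne i$, and either one or two nodes of $V$ agree with these labels. If there is one, predict its $i$th coordinate. If there are two, they form an edge; predict the $i$th coordinate of its head.

The strategy is deterministic if each distribution is concentrated on one orientation.

**LEMMA 2.2.** *With this notation, $t\,A_{Q,f}(\bar x)$ is the expected outdegree of the node $v=(f(y_1),\dots,f(y_t))$.*

*Proof.* Permuting $\bar x$ changes neither $V$ nor $v$. When $y_i$ comes last, $Q$ errs exactly if $G(V)$ has an edge in direction $i$ directed away from $v$. This includes the case of a repeated point $y_i$, where there is neither an edge nor an error. Now average over the $t$ equally likely values of $i$. ∎

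**COROLLARY 2.1.** *If $\mathrm{VCdim}(F)=d$ with $1\le d<\infty$, then $\hat{\hat{\mathbf M}}_{Q,F}(t)\le d/t$ for some deterministic $Q$, and $\hat{\hat{\mathbf M}}_{Q,F}(t)\le(1-2^{-t})\,d/t$ for some randomized $Q$.*

*Proof.* Use the orientations of Theorem 2.1 in Lemma 2.2. For the first bound, fix any $r$. For the second, draw $r$ uniformly from $V$. Each node then has expected outdegree at most $d(1-1/|V|)$, and $|V|\le 2^t$. ∎

### Bounds in Terms of Density

**DEFINITION.** The *density* of a nonempty graph is the ratio of edges to nodes. Let $MD_F(\bar x)$ be the largest density of a subgraph of $G(V_F(\bar x))$; it does not depend on the order of $\bar x$. Let $\mathrm{maxdens}_t(F)$ be its maximum over $\bar x\in X^t$.

**LEMMA 2.3.** *Let $k\ge 0$ be an integer. If every set $U$ of nodes of a finite multigraph spans at most $k|U|$ edges, then some orientation has all outdegrees at most $k$.*

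*Proof.* Choose an orientation minimizing $\sum_v\max(0,\mathrm{outdeg}(v)-k)$. Suppose a node $s$ has outdegree above $k$, and let $U$ be the set of nodes reachable from $s$, including $s$. No edge is directed out of $U$, so the outdegrees in $U$ sum to at most $k|U|$. Some $u\in U$ therefore has outdegree below $k$. Reversing a directed path from $s$ to $u$ moves one unit of outdegree from $s$ to $u$ and changes no other outdegree. This contradicts minimality. ∎

**THEOREM 2.2** [HLW94, Theorem 2.3]. *For every class $F$ the following hold, for all $t\ge1$, $f\in F$, and $\bar x\in X^t$.*

(i) *A single randomized strategy $Q$ satisfies $A_{Q,f}(\bar x)\le MD_F(\bar x)/t$ and*
$$\hat{\mathbf M}_{Q,F}(t)\le\hat{\hat{\mathbf M}}_{Q,F}(t)\le\frac{\mathrm{maxdens}_t(F)}t<\frac{\mathrm{VCdim}(F)}t,$$
*except that the last inequality is an equality when $\mathrm{VCdim}(F)=0$.*

(ii) *A single deterministic strategy $Q$ satisfies $A_{Q,f}(\bar x)\le\lceil MD_F(\bar x)\rceil/t$ and*
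$$\hat{\mathbf M}_{Q,F}(t)\le\hat{\hat{\mathbf M}}_{Q,F}(t)\le\frac{\lceil\mathrm{maxdens}_t(F)\rceil}t\le\frac{\mathrm{VCdim}(F)}t.$$

*Proof.* For (ii), orient each 1-inclusion graph by Lemma 2.3 with $k=\lceil MD_F(\bar x)\rceil$.

For (i), write $MD_F(\bar x)=k/q$ in lowest terms. Replace each edge by $q$ numbered copies and apply Lemma 2.3. Draw $j$ uniformly from $\{1,\dots,q\}$ and direct each original edge like its $j$th copy. Every expected outdegree is then at most $k/q$.

Lemma 2.2 and (1) now give all the claims except the comparison with $d=\mathrm{VCdim}(F)$. If $d=0$ the graphs have no edges, and if $d=\infty$ there is nothing to prove. Otherwise, a subgraph with node set $U$ has at most $d(|U|-1)$ edges, by Theorem 2.1 applied to $U$. Hence $\mathrm{maxdens}_t(F)\le d(1-2^{-t})<d$. ∎

## 3. LARGER LABEL SETS

Let $Y$ be a finite set of at least two labels. An *$i$-line* in $Y^I$ is a set of $|Y|$ points that agree outside coordinate $i$. A nonempty set is a *pseudo-cube* if no line meets it in exactly one point. The *DS dimension* of a nonempty $V\subseteq Y^I$ is the largest size of a set $S\subseteq I$ such that the projection of $V$ to $Y^S$ contains a pseudo-cube [DS14].

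Predicting a hidden $i$th label amounts to selecting a point on each $i$-line. The next statement is a known consequence of the density bound conjectured in [DS14] and proved in [P26]. Our method gives it directly.

**THEOREM 3.1.** *If $V\subseteq Y^I$ has DS dimension at most $d$, then a point can be selected on every line so that each $v\in V$ is selected on all but at most $d$ of the lines through it.*

*Proof.* Take unknowns $w_i(v)$ for $v\in V$ and $i\in I$, and set $w_i=0$ outside $V$. Impose the equations
$$\sum_{v\in\ell}w_i(v)=0\quad\text{for each $i$-line }\ell,\qquad\quad \sum_{i\in I}w_i(v)\,a_i=0\quad\text{for each }v\in V.$$

We show by induction on $|I|$ that the only solution is zero, the case $I=\emptyset$ being trivial. Sum a solution over the values of any coordinate $j$. Then $w_j$ sums to zero. The sums of the other $w_i$ therefore solve the system for the projection onto $I-\{j\}$, so they vanish too. Thus the vector $w(v)=(w_i(v))_{i\in I}$ sums to zero on every line, and its support is empty or a pseudo-cube. In the latter case $|I|\le d$, and the independence of the $a_i$ forces $w=0$.

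As in Theorem 2.1, a term of a determinant now assigns to each unknown a different equation in which it occurs. On an $i$-line, select $v$ if $w_i(v)$ is assigned the equation of that line, and select arbitrarily if no unknown is. Whenever $v\in V$ is not selected on its $i$-line, $w_i(v)$ has been assigned one of the $d$ scalar equations at $v$. This happens for at most $d$ values of $i$. ∎

## 4. CONCLUSION AND OPEN PROBLEMS

The bound $d/t$ follows from one fact about rank: a class of VC dimension at most $d$ carries no nonzero balanced weighting. Both the edge count and the orientation are read off from it.

The argument does not make prediction faster, since the linear system is as large as the 1-inclusion graph. It would be interesting to know for which classes its structure allows a single edge to be directed without listing the whole graph.

## REFERENCES

[AT92] ALON, N., AND TARSI, M. (1992), Colorings and orientations of graphs, *Combinatorica* **12**, 125–134.

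[DS14] DANIELY, A., AND SHALEV-SHWARTZ, S. (2014), Optimal learners for multiclass problems, *in* "Proceedings, 27th Conference on Learning Theory."

[E67] EDMONDS, J. (1967), Systems of distinct representatives and linear algebra, *J. Res. Nat. Bur. Standards* **71B**, 241–245.

[FP83] FRANKL, P., AND PACH, J. (1983), On the number of sets in a null $t$-design, *European J. Combin.* **4**, 21–23.

[H65] HAKIMI, S. L. (1965), On the degrees of the vertices of a directed graph, *J. Franklin Inst.* **279**, 290–308.

[HHQ17] HAMBARDZUMYAN, L., HATAMI, H., AND QIAN, Y. (2017), Polynomial method and graph bootstrap percolation, arXiv:1708.04640.

[HMMS26] HANNEKE, S., MENG, Q., MORAN, S., AND SHAEIRI, A. (2026), An optimal Sauer lemma over $k$-ary alphabets, arXiv:2604.12952.

[H95] HAUSSLER, D. (1995), Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension, *J. Combin. Theory Ser. A* **69**, 217–232.

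[HLW94] HAUSSLER, D., LITTLESTONE, N., AND WARMUTH, M. K. (1994), Predicting $\{0,1\}$-functions on randomly drawn points, *Inform. and Comput.* **115**, 248–292.

[MN18] MORRISON, N., AND NOEL, J. A. (2018), Extremal bounds for bootstrap percolation in the hypercube, *J. Combin. Theory Ser. A* **156**, 61–84.

[P26] PABBARAJU, C. (2026), The optimal sample complexity of multiclass and list learning, arXiv:2604.24749.

[S97] SMOLENSKY, R. (1997), Well-known bound for the VC-dimension made easy, *Comput. Complexity* **6**, 299–300.

[W88] WHITELEY, W. (1988), The union of matroids and the rigidity of frameworks, *SIAM J. Discrete Math.* **1**, 237–255.
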